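# QUASI-POLYNOMIAL EXTENDED FORMULATIONS FOR MATCHABLE SETS AND BOUNDED BOUNDARIES OF INTEGRAL BIDIRECTED FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** For a graph $G=(V,E)$ with $n$ vertices, call $S\subseteq V$ matchable if the induced subgraph $G[S]$ has a perfect matching, and let $\mathrm P(G)$ be the convex hull of the characteristic vectors of the matchable sets. This bisubmodular polyhedron is a projection of the matching polytope, whose linear extended formulations can require $2^{\Omega(n)}$ inequalities.

We prove that for every graph $\mathrm P(G)$ has an exact linear extended formulation with $2^{(\log n)^{O(1)}}$ inequalities. We then consider a bidirected network with $n$ vertices and integer capacities, together with a box whose bounds are integers of absolute value at most $b$. The convex hull of those boundaries of integral flows that lie in the box is shown to be a projection of a section of the base polyhedron of an ordinary network with $2^{(\log nb)^{O(1)}}$ vertices.

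## 1. Introduction

Let $\mathcal N$ be a bidirected network with vertex set $V$, $n=|V|$, and integer capacities $c$. Each arc $a$ has a boundary $\partial a$ of the form $v+v'$, $-v-v'$ or $v-v'$, and a flow $0\le\varphi\le c$ has the boundary $\partial\varphi=\sum_a\varphi(a)\partial a$. Ando, Fujishige and Naitoh [1] showed that the boundaries of real flows form a bisubmodular polyhedron. They also obtained this polyhedron as a projection of a section of the base polyhedron of an ordinary network on $2n$ vertices.

We ask how much of this survives for integral flows. For integer vectors $l\le u$ define

$$\mathrm P(\mathcal N,l,u)=\operatorname{conv}\{\partial\varphi\mid \varphi\text{ is an integral flow},\ l\le\partial\varphi\le u\}.\tag{1.1}$$

This polytope, when nonempty, is again bisubmodular (see [5], [8]). If $\mathcal N$ is balanced, that is, a reflection of a directed network, then total unimodularity allows us to drop integrality from (1.1). Otherwise parity constraints appear, and the construction of [1] does not express them.

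The basic example comes from a graph $G=(V,E)$. Give each edge $vv'$ the boundary $v+v'$ and capacity one, and take $l=0$, $u=1$. Then (1.1) is the *matchable set polytope*

$$\mathrm P(G)=\operatorname{conv}\{\chi_S\mid G[S]\text{ has a perfect matching}\}.\tag{1.2}$$

Balas and Pulleyblank gave a compact extended formulation of it for bipartite graphs [2], and a description by exponentially many inequalities for arbitrary graphs [3].

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities describing a polyhedron that has $P$ as an affine image. The natural extension of $\mathrm P(G)$ is Edmonds' matching polytope [10]. It yields exponential upper bounds (see [11], [17]), and we know of no published subexponential bound for arbitrary graphs. Rothvoss [16] proved that the matching polytope of the complete graph has extension complexity $2^{\Omega(n)}$.

We show that this obstruction disappears on passing from matchings to their boundaries: for every graph,

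$$\operatorname{xc}(\mathrm P(G))\le 2^{(\log n)^{O(1)}}.\tag{1.3}$$

Thus a single linear program of quasi-polynomial size solves the matching problem in $G$ for all real vertex weights. We prove existence only, and do not decide whether polynomial size is possible.

Section 2 collects the tools, and Section 3 prepares generic edge weights and a hash function.

Section 4 contains the main argument. We attach one blossom dual solution to an inequality of [3] and another to a matchable set. The signs of their differences express the slack as a sum of nonnegative terms, each computable with little communication. Blossoms shared by the two solutions are contracted, and each other blossom pays for the edge by which it is attached. Shared blossoms are recognized by hashing, which leaves a small error.

Section 5 removes the error and proves (1.3). Section 6 returns to (1.1), where the bound is quasi-polynomial in $n$ and in the magnitude, not the bit length, of $l$ and $u$.

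The passage from protocols to extended formulations is due to Yannakakis [18] and was developed in [11]. Locating one witness in order to factorize "number of witnesses minus one" appears in Hrubeš [12]. Other borrowed ideas are credited where they are used.

## 2. Definitions and Preliminaries

Until Section 6, $G=(V,E)$ is a simple graph on a linearly ordered set of $n\ge4$ vertices. We write $N(D)$ for the set of vertices outside $D$ with a neighbor in $D$, $k(D)$ for the number of components of $G[D]$, and $[\,\cdot\,]$ for the indicator of a statement. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

### 2.1. Matchable sets

Let $\mathcal S$ be the family of matchable sets. A set $U$ is *factor-critical* if $U-v\in\mathcal S$ for every $v\in U$. Let $\mathcal D$ be the family of sets $D$ such that all components of $G[D]$ are factor-critical. These components are the *blocks* of $D$. Define

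$$s(D,S)=|D\setminus S|+|N(D)\cap S|-k(D).\tag{2.1}$$

We use the Gallai–Edmonds theorem [14] in the following form. If $D$ is the set of vertices of $Z$ missed by some maximum matching of $G[Z]$, then $D\in\mathcal D$, and a maximum matching misses exactly $k(D)-|N(D)\cap Z|$ vertices.

**Theorem 2.1** (Balas and Pulleyblank [3]): *$\mathrm P(G)$ is the set of $x\in[0,1]^V$ satisfying*

$$x(D)-x(N(D))\le |D|-k(D)\tag{2.2}$$

*for every $D$ such that all components of $G[D]$ have odd order.* □

It suffices to take $D\in\mathcal D$. Indeed, let $D'$ be the Gallai–Edmonds set of $G[D]$. Then $k(D')-|N(D')\cap D|\ge k(D)$, so (2.2) for $D'$ and $0\le x\le1$ imply (2.2) for $D$. The slack of (2.2) at $\chi_S$ is $s(D,S)$.

For $S\in\mathcal S$ and $t\in V$ put

$$S_t=S\triangle\{t\},\qquad D_t=\{v\in S_t\mid S_t-v\in\mathcal S\}.$$

A maximum matching of $G[S_t]$ misses one vertex. Hence $D_t\in\mathcal D$ and

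$$s(D_t,S_t)=-1,\qquad s(D_t,S)=0.\tag{2.3}$$

The second equality holds because $s(D_t,S)\ge0$ and one vertex changes (2.1) by at most one. We also have

$$S_t\triangle\{v\}\in\mathcal S\quad\text{if } v\in D_t\text{ or }v\in N(D_t)\setminus S_t.\tag{2.4}$$

### 2.2. Protocols and nonnegative rank

For matrices $F,F'$ indexed by $\mathcal D\times\mathcal S$, write $F\preceq F'$ if $F'-F$ is a sum of quasi-polynomially many nonnegative matrices of rank one. By Yannakakis' factorization theorem [18], (1.3) follows from $s\succeq0$, since the box contributes only $2n$ further rows.

All bounds are uniform in $G$ and in the indices that occur. The letter $\varepsilon$ denotes a positive number with quasi-polynomial reciprocal. The bound implicit in $\preceq$ may depend on $\varepsilon$.

Two players, Alice and Bob, know $G$. Alice holds $D\in\mathcal D$ and Bob holds $S\in\mathcal S$. A deterministic protocol is *short* if it exchanges $(\log n)^{O(1)}$ bits. A matrix is *local* if its entries are determined by the transcript of a short protocol. A local $0/1$ matrix is an *event*. We use three rules.

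- **(P1)** A nonnegative local matrix is $\succeq0$, because the transcripts partition $\mathcal D\times\mathcal S$ into rectangles.
- **(P2)** The property $\succeq0$ is preserved by nonnegative combinations of quasi-polynomially many matrices, and by entrywise products of polylogarithmically many.
- **(P3)** Let $\Xi$ and quasi-polynomially many $\Xi_i$ be events. If a short protocol finds an $i$ with $\Xi_i=1$ whenever $\Xi=1$, then $\Xi\preceq\sum_i\Xi_i$. This follows from (P1) applied to $\Xi_i-\Xi\cdot[i\text{ is found}]$.

Suppose a property, testable by a short protocol, holds at the first term of a sequence of polynomial length and fails at the last. *Binary search* then finds a term where it holds followed by one where it fails. No monotonicity is needed.

### 2.3. Blossom systems

Fix edge weights $w$. A *blossom system* on $Z\subseteq V$ consists of a laminar family on $Z$ containing all singletons, and a number $y_X$ for each member $X$. Members with more than one vertex are *blossoms*, and for them $y_X\ge0$. The children of each blossom are odd in number, at least three, and cyclically ordered, with a specified *cycle edge* between consecutive children. We require

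$$\sum\{y_X\mid X\text{ contains exactly one end of }e\}\le w(e)\tag{2.5}$$

for all edges $e$ of $G[Z]$, with equality for cycle edges. An edge with equality is *tight*.

Maximal members are *top* members. The *price* of $v$ is $\sum_{X\ni v}y_X$. The *name* of a member $X$ is $(\min X,|X|)$, which identifies it within its system. The *profile* of $X$ is the vector

$$p_X(v)=\sum\{y_{X'}\mid v\in X'\subsetneq X\}\quad(v\in X),\qquad p_X(v)=*\quad(v\in V\setminus X).\tag{2.6}$$

A *pair* consists of two top members and a tight edge joining them.

To *split* a top member $X$ at a member $X_0\subsetneq X$, discard all members $X'$ with $X_0\subsetneq X'\subseteq X$. On the cycle of each discarded blossom, the children not containing $X_0$ form a path with an even number of nodes. Group them into pairs along this path. The result is again a blossom system.

Define a matching $M(X,v)$ recursively, starting from $M(\{v\},v)=\emptyset$. Split $X$ at $\{v\}$ and take the edges of the resulting pairs. For each member $X'$ of such a pair, add $M(X',x')$, where $x'$ is its end of the pair's edge. Then $M(X,v)$ consists of cycle edges and covers $X-v$. Exactly one of its edges leaves a member $X'\subseteq X$ if $v\notin X'$, and none leaves if $v\in X'$.

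The next lemma restates the output of Edmonds' algorithms ([10]; see also [7, Chapter 5], [14, Chapter 9]).

**Lemma 2.2:** *(a) For any real weights, every factor-critical set $U$ carries a blossom system having $U$ as a member.*

*(b) Let $M$ be a maximum weight matching of $G[Z]$ for the weights $\pi(u)+\pi(v)-w(uv)$. Then $Z$ carries a blossom system whose prices are at most $\pi$, with equality at the vertices missed by $M$. Each top member $X$ contains $(|X|-1)/2$ edges of $M$, and all other edges of $M$ are tight. If $\pi$ and $w$ are multiples of $\gamma$ of absolute value at most $\Gamma$, the numbers $y_X$ can be taken to be multiples of $\gamma/4$ of absolute value $O(n\Gamma)$.*

(Proof) (a) Run the minimum weight perfect matching algorithm on $G[U]$. It maintains a blossom system. Since $|U|$ is odd, it stops with an alternating tree whose inner nodes are singletons and whose outer nodes are adjacent only to inner nodes. There are more outer nodes than inner nodes. An inner vertex $v$ would therefore give $U-v\notin\mathcal S$. So the tree is a single node, which is $U$ by connectivity.

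(b) The maximum weight matching algorithm gives an optimal dual solution $z_v\ge0$, $z_X\ge0$, where $X$ ranges over a laminar family of blossoms with tight cycles. Its values are multiples of $\gamma/2$. Repeatedly discard top blossoms with $z_X=0$. Put $y_X=z_X/2$ for blossoms, and choose $y_{\{v\}}$ so that the price of $v$ is $\pi(v)-z_v$. Dual feasibility becomes (2.5). The assertions about $M$ are complementary slackness, and the dual objective value bounds the numbers. □

**Lemma 2.3:** *Let $X$ be a top blossom, $x\in X$ and $ac\in M(X,x)$. Then $X-a-c$ carries a blossom system in which no price is larger than before, the price of $x$ is unchanged, and the top members not containing $x$ are grouped into pairs.*

(Proof) Let $\pi$ be the old prices. The dual solution $z_v=0$, $z_{X'}=2y_{X'}$ shows that $M(X,x)$ has maximum weight in $G[X]$ for $\pi(u)+\pi(v)-w(uv)$. Hence $M(X,x)-ac$ has maximum weight in $G[X-a-c]$. Apply Lemma 2.2(b). □

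We call this replacement the *deletion* of $ac$. Since no price rises, (2.5) remains valid between different top members. If $X$ belonged to a pair through an edge at $x$, the new top member containing $x$ takes its place.

## 3. Generic Weights and Hashing

A system as in Lemma 2.2(a) is *strict* if $y_X>0$ for all blossoms $X\ne U$ and only cycle edges are tight. The following lemma combines the isolation argument of Mulmuley, Vazirani and Vazirani [15] with the description of blossoms by threshold graphs used by Cygan, Gabow and Sankowski [9].

**Lemma 3.1:** *There are $n$ weight functions $E\to\{1,\dots,n^8\}$ such that, for each $D\in\mathcal D$, one of them admits a strict system on every block $U$ of $D$. The numbers $y_X$ $(X\neq U)$ are polynomially bounded half-integers. For a fixed weight function and a fixed name, the profile of the blossom with that name is computed from $\chi_U$ by a Boolean circuit of fan-in two and polylogarithmic depth.*

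(Proof) Let $|U|\ge3$. Let $\mu(v)$ be the minimum weight of a perfect matching of $G[U-v]$, and put

$$\lambda(uv)=w(uv)+\mu(u)+\mu(v).$$

For a system as in Lemma 2.2(a), inequality (2.5) and the matching $M(U,v)$ give $\mu(v)=\sum_{X\not\ni v}y_X$. For a blossom $K$ put $\lambda_K=2\sum_{X\not\supseteq K}y_X$. Then

$$p_K(v)=\lambda_K/2-\mu(v)\qquad(v\in K).\tag{3.1}$$

If $K$ is the smallest member containing an edge $e$, the slack of $e$ in (2.5) is thus $\lambda(e)-\lambda_K$. Passing from $K$ to its parent increases $\lambda_K$ by $2y_K$. Consequently, in a strict system the blossoms are the nontrivial components of the threshold graphs $\{e\mid\lambda(e)\le t\}$. The blossoms and their cycles depend only on the weak order of the numbers $\lambda(e)$.

Call $w$ *generic for $U$* if two conditions hold:

1. Each $\mu(v)$ is attained by a unique matching $N_v$.
2. $\lambda(e)=\lambda(f)$ implies $a_e=a_f$, where $a_{uv}=\chi_{\{uv\}}+\chi_{N_u}+\chi_{N_v}\in\mathbf Z^E$.

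For generic $w$ the weak order is constant in a neighborhood of $w$. Choose $\tilde w$ in this neighborhood with rationally independent entries, and apply Lemma 2.2(a) to it. The equations on the odd cycles determine the numbers $y_X$ $(X\ne U)$ from the bottom up, as rational combinations of weights of cycle edges. In $y_X$ the cycle edges of the parent of $X$ have coefficients $\pm1/2$. Hence no $y_X$ vanishes and no other edge is tight, so the system is strict.

Keep its blossoms and cycles, and return to $w$. Let $\lambda_K$ be the common value of $\lambda$ on the cycle of $K$, and define $y$ through (3.1). Since the weak order is unchanged, this is a strict system for $w$. Its numbers are polynomially bounded half-integers.

Now choose the weights independently and uniformly from $\{1,\dots,n^8\}$. If all weights except $w(g)$ are fixed, each $\mu(v)$ is a piecewise affine function of $w(g)$ with at most one breakpoint. If two optimal matchings differ at $g$, then $w(g)$ is such a breakpoint. If all optima are unique, $\lambda(e)=\lambda(f)$ and $a_e(g)\ne a_f(g)$, then $w(g)$ is the root of one of at most five nonconstant affine pieces of $\lambda(e)-\lambda(f)$. So $w$ fails to be generic for $U$ with probability at most

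$$|E|(n+5|E|^2)/n^8\le n^{-2}.$$

It fails for some block of a given $D$ with probability at most $1/4$. Since $2^n4^{-n}<1$, some $n$ choices serve all $D$.

Finally, consider the skew-symmetric matrix of $G[U-v]$ with entries $\pm2^{w(e)}$. For generic $w$ its determinant has $2$-adic valuation $2\mu(v)$ [15]. Integer determinants and connected components have circuits of polylogarithmic depth [6]. The threshold graphs and (3.1) then give the profiles. □

We will encode profiles by bit strings of length $2^d$, $d=O(\log n)$, with a fixed slot and a fixed number format for each vertex. Choose a prime $q$ with $2d+1\le q\le4d+2$. Regard a string $\alpha$ as a function on $\{0,1\}^d$, and let $\hat\alpha$ be its multilinear extension over $\mathbf F_q$. For $h=(z_1,\dots,z_\ell)\in(\mathbf F_q^d)^\ell$ put

$$h(\alpha)=(\hat\alpha(z_1),\dots,\hat\alpha(z_\ell)).$$

The extensions of two distinct strings agree at a random point with probability at most $1/2$. So any quasi-polynomial family of strings is separated by some $h$ of polylogarithmic length. Since $h$ is linear, players holding strings with different hash values can find a differing bit by repeated halving.

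We need the collision bound in the order $\preceq$. The proof uses restriction to lines, as in Beaver and Feigenbaum [4].

**Lemma 3.2:** *Let Alice hold $\alpha$ and Bob hold $\beta$, and let $\Delta$ be the event that they differ at a fixed position $o\in\{0,1\}^d$. For polylogarithmic $\ell$ and uniformly distributed $h$,*

$$\mathbf E_h\,\Delta\cdot[h(\alpha)=h(\beta)]\preceq2^{-\ell}\Delta.\tag{3.2}$$

(Proof) For $g\in\mathbf F_q^d$ let $e_g$ be the fraction of nonzero $t\in\mathbf F_q$ with $\hat\alpha(o+tg)=\hat\beta(o+tg)$. This matrix is local. When $\Delta=1$, the difference of the two sides is a nonzero polynomial in $t$ of degree at most $d$, so $e_g\le1/2$.

Put $e=\mathbf E_g e_g$. Then $e\succeq0$ and $\Delta e\preceq\Delta/2$. Multiplying by powers of $e$ gives $\Delta e^\ell\preceq2^{-\ell}\Delta$. Since $e$ is the probability of agreement at a uniform point, this is (3.2). □

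## 4. Comparison of Two Blossom Systems

Put $A=N(D)$ and $C=V\setminus(D\cup A)$. There is no edge between $C$ and $D$. Let $\chi(v)$ be $1$, $0$ or $-1$ according as $v$ lies in $A$, $C$ or $D$.

Alice announces a weight function from Lemma 3.1 that serves $D$. Her system is the union of the strict systems on her blocks. Its numbers are denoted by $y'_K$, and we set $y'_U=+\infty$ for each block $U$.

Bob applies Lemma 2.2(b) to $S$ with $\pi\equiv n^9$. A maximum weight matching is then perfect, so all his top members are grouped into pairs. Every choice of a player is made by a fixed rule.

### 4.1. Twins and collisions

Each member that Bob will hold arises from his initial system by $O(\log n)$ splittings and deletions, as Lemma 4.4 will show. By Lemma 2.2(b), its numbers have $O(\log^2n)$ bits. Each operation is described by $O(\log n)$ bits. We can therefore list the profiles he may ever hold as $\beta_i$, where $i$ records the weight function, the operations and a name. There are $n^{O(\log n)}$ indices $i$.

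For a name $j$ and any $L\subseteq V$, let $\alpha_j(L)$ be the output of the circuit of Lemma 3.1 on $\chi_L$. Bob fixes a hash function $h_0$, depending only on $S$, that separates the distinct strings among

$$\text{all }\beta_i,\quad\text{and all }\alpha_j(L)\text{ with }L\text{ a component of some }G[D_t],\tag{4.1}$$

taken over all $n$ weight functions. The second group is needed only in Section 5.

For $\tau=(i,j,o)$ let $\Phi_\tau$ be the following event: Alice uses the weight function in $i$ and has a blossom with name $j$; the string $\beta_i$ is defined; and her profile differs from $\beta_i$ at bit $o$ but has the same $h_0$-value. Put

$$\Phi=\sum_\tau\Phi_\tau.$$

This sum has $n^{O(\log n)}$ terms.

Now fix a second hash function $h$ of polylogarithmic length, known to both players. Let $\Lambda_\tau$ be the event that $\Phi_\tau=1$ and the two strings also have the same $h$-value.

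A blossom $X$ of Bob *passes* if Alice has a member with the same name whose profile has the same values under $h_0$ and $h$. That member is the *twin* $X^*$. A singleton passes if it lies in $D$, and is then its own twin. For a passing member put

$$\delta(X)=y_X-y'_{X^*}.$$

A member of Bob's system is called

- *open* if it is a blossom that does not pass;
- *neutral* if it passes and $\delta=0$;
- *terminal* if it is a singleton outside $D$, or it passes and $\delta>0$.

A passing member and its twin need not have the same profile. We use equality of their profiles only at individual vertices known to both players, and **each such use is checked by exchanging the two entries**. This includes membership, through the symbol $*$. If a check fails, a *collision is exposed*: the players know a $\tau$ with $\Lambda_\tau=1$. Lemmas 4.1–4.6 are understood to hold unless a short protocol exposes a collision.

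Write $F\lesssim F'$ if

$$F\preceq F'+n^{O(1)}\sum_\tau\Lambda_\tau,$$

where the exponent is an absolute constant. Suppose $F,F'$ are local and polynomially bounded, and a short protocol exposes a collision whenever $F>F'$. Then $F\lesssim F'$ by (P1) and (P3). Polynomially many such relations may be added.

**Lemma 4.1:** *Let $X,X'$ be passing members that form a pair or are consecutive on a cycle. Then $\delta(X)+\delta(X')\ge0$. If equality holds, their twins are consecutive children of a blossom of Alice.*

(Proof) Let $xx'$ be the joining edge, so that

$$p_X(x)+y_X+p_{X'}(x')+y_{X'}=w(xx').$$

Check both profiles at $x$ and $x'$. Each twin then contains its own end of the edge and not the other. So the twins are disjoint proper members of one block.

Subtract Alice's inequality (2.5) for this edge. We find that $\delta(X)+\delta(X')$ equals her slack on $xx'$, plus the values $y'_K$ of the blossoms that properly contain a twin and contain only one end. Both assertions follow from strictness. □

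**Lemma 4.2:** *Given an open member $L$, a short protocol finds a child of $L$ that is open or terminal.*

(Proof) It suffices to find a child that is not neutral. Such a child is open, is terminal, or has $\delta<0$. In the last case the next child on the cycle is open or terminal, by Lemma 4.1.

Number the children periodically as $X_0,X_1,\dots$. We may suppose that $X_0$ and $X_1$ are neutral. Their twins are consecutive children $K_0,K_1$ of a blossom $K$ of Alice. Continue this numbering periodically around $K$.

Since $L$ does not pass, $L$ and $K$ differ in name or in a hash value. By comparing least vertices, or by halving with respect to cardinalities or hash values, the players find a vertex $v$ at which the two profiles differ.

Call $i$ *aligned* if $X_i$ is neutral and $X_i^*=K_i$. Choose $i\ge0$ with $v\in X_i$ if $v\in L$, and with $v\in K_i$ otherwise. This $i$ is not aligned, since otherwise a check at $v$ would show that the profiles of $L$ and $K$ agree there.

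Binary search gives $i'$ such that $i'$ and $i'+1$ are aligned and $i'+2$ is not. If $X_{i'+2}$ were neutral, its twin would be $K_{i'}$ or $K_{i'+2}$ by Lemma 4.1. The first is the twin of a different child, and the second is excluded by the choice of $i'$. So $X_{i'+2}$ is not neutral. □

The *load* of a pair is the total size of its open members.

**Lemma 4.3:** *Given an open top member $X$, a short protocol finds a terminal member $Z\subsetneq X$ such that splitting $X$ at $Z$ creates only pairs of load at most $2|X|/3$.*

(Proof) Call a member inside $X$ *large* if its size exceeds $|X|/3$. The large members lie on at most two chains descending from $X$. Binary search on one chain gives an open large member whose successor on that chain passes or does not exist. If this member has an open large child, search again down the other chain from that child. We obtain an open large member $L$ with no open large child.

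Apply Lemma 4.2 to $L$. If the child found is terminal, take it as $Z$. Otherwise it is open and not large, and we find a terminal member $Z$ inside it recursively. The recursion has depth $O(\log n)$.

A new pair outside $L$ has fewer than $2|X|/3$ vertices. In a new pair inside $L$, each open member has size at most $|X|/3$. □

### 4.2. Elimination of open members

Bob now changes his pairs until none has an open member. Along the way he sets aside members of two kinds.

- A *loose* member $X$ is a singleton or a passing blossom. It receives the sign $\sigma(X)=\chi(\min X)$.
- A *free* member passes and has $\delta>0$. It receives the sign $\sigma(X)=1$.

The *gain* of an operation is the sum of the signs of the members it sets aside.

To *release* a top member $X'$ at $x'\in X'$, proceed as follows. If $X'$ is open, split it at $\{x'\}$ and declare $\{x'\}$ loose. Otherwise declare $X'$ loose. The gain is $\chi(x')$; for a passing blossom this uses a check at $x'$.

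Consider a pair $(X,X')$ with edge $xx'$ and load $\nu>0$, where $X$ is a largest open member of the pair. A *basic step* does the following.

1. Find $Z$ by Lemma 4.3 and split $X$ at $Z$.
2. Declare $Z$ loose if it is a singleton outside $D$, and free otherwise.
3. Release $X'$ at $x'$.

All new pairs have load at most $2\nu/3$, since an open $X'$ has size at most $\nu/2$. The gain is $\sigma(Z)+\chi(x')\ge-1$. It is negative only if

$$x'\in D\quad\text{and}\quad Z=\{c_0\}\subseteq C.\tag{4.2}$$

**Lemma 4.4:** *A short protocol replaces a pair of load $\nu>0$ by loose members, free members and pairs of load at most $2\nu/3$, with nonnegative gain. It uses $O(1)$ splittings and deletions.*

(Proof) Find $Z$. Unless (4.2) holds, perform the basic step.

Under (4.2) we have $x\notin C$, because $x$ is adjacent to $x'\in D$. The set $M(X,x)\triangle M(X,c_0)$ contains a path from $x$ to $c_0$, known to Bob. Binary search finds an edge $ac$ on it with $a\notin C$ and $c\in C$. Then $a\in A$, so $\chi(a)+\chi(c)=1$.

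*Case 1: $ac\in M(X,x)$.* Delete $ac$ by Lemma 2.3 and declare $\{a\},\{c\}$ loose. This gains one. The loads of the resulting pairs sum to at most $\nu$, so at most one of them exceeds $2\nu/3$. If there is such a pair, perform a basic step on it. This loses at most one.

*Case 2: $ac\in M(X,c_0)$.* Perform the basic step, losing one. By the definition of $M(X,c_0)$, there are two possibilities.

If $ac$ is the edge of a new pair, release its members at $a$ and at $c$.

Otherwise $ac\in M(X'',x'')$ for a member $X''$ of a new pair, with end $x''$. A check at $a\notin D$ shows that $X''$ is open. Delete $ac$ from it and declare $\{a\},\{c\}$ loose.

Either operation gains one and does not increase the maximum load. □

Apply Lemma 4.4 in rounds to all pairs of positive load. If its protocol exposes a collision, declare every vertex of that pair a loose singleton instead. After $O(\log n)$ rounds all loads are zero.

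The loose members, the free members and the members of the final pairs partition $S$. Call them *atoms*. Every atom passes or is a singleton outside $D$. The atoms that are not loose are the top members of a blossom system.

The treatment of a pair does not depend on the other pairs. Hence, for a given vertex $v$, a short protocol follows the successive pairs containing $v$. It finds the atom of $v$, its status, and its partner if it has one. The players never need to carry out the whole process.

Give signs to the paired atoms as follows. A singleton $\{v\}$ outside $D$ has sign $\chi(v)$. For a passing atom put

$$\sigma(X)=\begin{cases}1&\text{if }\delta(X)>0,\\0&\text{if }X\text{ and its partner are both neutral},\\-1&\text{otherwise.}\end{cases}\tag{4.3}$$

**Lemma 4.5:** *The two signs in a final pair have nonnegative sum.*

(Proof) Suppose $\sigma(X)=-1$. Then $X$ passes, and a check shows that its end of the pair's edge lies in $D$. If the partner is a singleton outside $D$, it therefore lies in $A$ and has sign $1$. If the partner passes, it has $\delta>0$ by Lemma 4.1, because $\delta(X)\le0$ and the two are not both neutral. □

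The sum of all signs is the sum of the gains plus the sums over the final pairs. Index each application of Lemma 4.4 by its round and the least vertex of its pair, and each final pair by its least vertex. Then there are polynomially many terms, all local. Lemmas 4.4 and 4.5 give

$$0\lesssim\sum_{X\text{ an atom}}\sigma(X)\preceq|A\cap S|+\sum_{X\text{ a passing atom}}\sigma(X).\tag{4.4}$$

### 4.3. The signs in Alice's system

For $v\in D\cap S$ let $K(v)$ be the twin of the atom containing $v$. For $v\in D\setminus S$ let $K(v)=\{v\}$. Checks at $v$ and $v'$ give

$$v\in K(v),\qquad v'\in K(v)\ \Longrightarrow\ K(v')=K(v).\tag{4.5}$$

Call a member $K$ of Alice *active* if $K(\min K)=K$, and *upper* if $K(\min K)\subsetneq K$. An atom and its twin have the same least vertex. So the active members are exactly the twins of the passing atoms, each occurring once, and the singletons of $D\setminus S$.

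Put $\rho(X^*)=\sigma(X)$ for passing atoms $X$. Put $\rho(K)=-1$ if $K$ is upper or is a singleton of $D\setminus S$. Put $\rho(K)=0$ for all other members. For a given name, these quantities are local.

**Lemma 4.6:** *Every block $U$ has $\rho(U)=-1$. Every blossom $K$ of Alice satisfies*

$$\sum_{K'\text{ a child of }K}\rho(K')\lesssim-[K\text{ is upper}].\tag{4.6}$$

(Proof) By (4.5) a block is active or upper. If it is the twin of an atom, that atom has $\delta=-\infty$ and hence sign $-1$. This proves the first assertion.

Let $K'$ be a child of $K$. By (4.5), $K(\min K)$ contains $K$ if and only if $K(\min K')$ does. Thus $K$ is upper if and only if $K'$ is active or upper. If $K$ is not upper, each term of (4.6) vanishes.

Suppose that $K$ is upper. We claim that consecutive children satisfy

$$\rho(K')+\rho(K'')\le0.\tag{4.7}$$

Only the case $\rho(K')=1$ needs proof. Then $K'$ is the twin of an atom $X'$ that is not loose and has $\delta(X')>0$. If $K''$ is upper, is a singleton of $D\setminus S$, or is the twin of a loose atom, then $\rho(K'')=-1$. Otherwise $K''$ is the twin of an atom $X''$ that is not loose. The cycle edge between $K'$ and $K''$ is tight for Alice and satisfies (2.5) for Bob. Checks at its ends give $\delta(X')+\delta(X'')\le0$. So $\delta(X'')<0$, and again $\rho(K'')=-1$.

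Next we locate a child with $\rho\ne0$. A child with $\rho=0$ is the twin of a neutral atom with a neutral partner. By Lemma 4.1 the twin of that partner is an adjacent child, which we call its *mate*. Being mates is symmetric.

If the first child examined has $\rho=0$, number the children $K_0,\dots,K_{2m}$ so that $K_0$ and $K_1$ are mates. The property "$K_{2i}$ and $K_{2i+1}$ are mates", with indices modulo $2m+1$, holds for $i=0$ and fails for $i=m$. Binary search finds an $i$ where it holds and fails at $i+1$. Then $K_{2i+2}$ has no mate, so $\rho(K_{2i+2})\ne0$.

By (4.7), the child just located or its neighbor has $\rho=-1$. The other children are perfectly matched by cycle edges. Whether a given cycle edge belongs to this matching is an event. Adding (4.7) over these edges proves (4.6). □

Now we can bound the slack.

**Theorem 4.7:** *For every $\varepsilon>0$ with quasi-polynomial reciprocal,*

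$$s+\varepsilon\Phi\succeq0\qquad\text{and}\qquad s+\varepsilon\succeq0.\tag{4.8}$$

(Proof) Add (4.6) over all blossoms, and $\rho(U)\lesssim-1$ over all blocks, indexing both by names. The upper members contribute equally to the two sides. After canceling them we get

$$\sum_{X\text{ a passing atom}}\sigma(X)-|D\setminus S|\lesssim-k(D).$$

Together with (4.4) this gives $0\lesssim s$, that is,

$$s+n^{O(1)}\sum_\tau\Lambda_\tau\succeq0.$$

This holds for every $h$ of length $\ell$, and there are quasi-polynomially many such $h$. Multiplying (3.2) by $\Phi_\tau$ gives $\mathbf E_h\Lambda_\tau\preceq2^{-\ell}\Phi_\tau$. Averaging over $h$ therefore yields $s+n^{O(1)}2^{-\ell}\Phi\succeq0$.

Neither $\Phi$ nor the factor $n^{O(1)}$ depends on $\ell$. A polylogarithmic $\ell$ thus gives the first relation. The second follows from the first, with a smaller $\varepsilon$, because $\Phi\preceq n^{O(\log n)}$. □

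## 5. Removal of the Error Term

Call $t$ a *defect* if $t\in(D\setminus S)\cup(A\cap S)$. Changing the membership of a defect in $S$ lowers $s(D,S)$ by one.

A two-element set $R$ is *improving* if $S\triangle R\in\mathcal S$ and $s(D,S\triangle R)<s(D,S)$. Let $\psi_R$ be this event, and put $\Psi=\sum_R\psi_R$. We show that $\Phi$ is dominated by a multiple of $\Psi$, and that improving sets supply enough slack to absorb it.

Let $\theta_{r,t}$ be the event that $r\in D$, $t$ is a defect, and $r\in D_t$.

**Lemma 5.1:** *For every $r\in V$,*

$$[r\in D]\preceq n^{O(1)}\Big(\Psi+\sum_t\theta_{r,t}\Big).\tag{5.1}$$

(Proof) If $r\in D\setminus S$, then $\theta_{r,r}=1$. We may therefore work on the rectangle $r\in D\cap S$.

Bob takes a perfect matching $M$ of $G[S]$ and puts $F=D_r$, $B=N(F)$. By (2.3), $k(F)=|B\cap S|$. The $M$-partner of $r$ lies in $F$, so $r\in B\cap S$.

Alice takes a set $Q$ containing one vertex of each block, with $r\in Q$. Then $D\setminus Q\in\mathcal S$.

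We apply Theorem 4.7 with the roles of the players exchanged. This is allowed because transposing a matrix and repeating rows or columns do not increase its nonnegative rank. It gives $s(F,D\setminus Q)+\frac12\succeq0$. On the other hand, a comparison vertex by vertex gives

$$s(F,D\setminus Q)\preceq|F\setminus D|+|F\cap Q|+|(B\cap D)\setminus S|-1-|B\cap S\cap A|.$$

Here the term $-1$ comes from $r$. Hence

$$\tfrac12+|B\cap S\cap A|\preceq|F\cap A|+|F\cap C|+|F\cap Q|+|(B\cap D)\setminus S|.\tag{5.2}$$

For each $v\in F$, Bob fixes an $M$-alternating path $r=v_0,v_1,\dots,v$ that begins and ends with an edge of $M$. Every vertex of odd index on it lies in $F$.

For $v\in F\cap C$, binary search finds $v_i\in A$ with $v_{i+1}\in C$. If $i$ is odd, then $v_i\in F\cap A$. If $i$ is even, then $v_iv_{i+1}\in M$ and $\{v_i,v_{i+1}\}$ is improving. By (P3),

$$|F\cap C|\preceq n(|F\cap A|+\Psi).\tag{5.3}$$

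For $v\in F\cap Q$, the block of $v$ does not contain $r$. Binary search finds $v_i\in A$ with $v_{i+1}$ in that block. If $v_i\notin F$, then $i$ is even, $v_i\in B\cap S\cap A$, and $v_{i+1}$ is its $M$-partner.

A given vertex $a\notin F$ is thus returned for at most one $v$, namely the vertex of $Q$ in the block of its $M$-partner. Whether $a$ is returned is an event, since the players need only run that one search. Therefore

$$|F\cap Q|\preceq n|F\cap A|+|B\cap S\cap A|.\tag{5.4}$$

Finally, every $t$ in $F\cap A$ or in $(B\cap D)\setminus S$ is a defect, and $S\triangle\{r,t\}\in\mathcal S$ by (2.4). So $\theta_{r,t}=1$ for these $t$. Substituting (5.3) and (5.4) into (5.2) proves the lemma. □

**Lemma 5.2:** *For every $\tau$ we have $\Phi_\tau\preceq n^{O(1)}\Psi$.*

(Proof) Let $\Xi_{t,r'}$ be the event that $t$ is a defect and $r'\in D\cap S\cap N(D_t)$. We first prove

$$\Xi_{t,r'}\preceq n^{O(1)}\Psi.\tag{5.5}$$

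Suppose $\Xi_{t,r'}\theta_{r',t'}=1$. Then $t'\ne r'$ and $S_{t'}-r'\in\mathcal S$, so $s(D_t,S_{t'}-r')\ge0$. By (2.3) we have $s(D_t,S)=0$, and removing $r'$ lowers this value by one. Changing the membership of $t'$ must therefore raise it by one.

It follows that $t'\ne t$, again by (2.3), and that $t'\in D_t$ or $t'\in N(D_t)\setminus S$. By (2.4), $S\triangle\{t,t'\}\in\mathcal S$. Both vertices are defects, so $\{t,t'\}$ is improving. Thus $\Xi_{t,r'}\theta_{r',t'}\preceq\Psi$. Multiplying (5.1) for $r'$ by $\Xi_{t,r'}$ gives (5.5).

Now let $\tau=(i,j,o)$, and let $r$ be the vertex in the name $j$. Suppose $\Phi_\tau\theta_{r,t}=1$. Let $U$ be Alice's block containing $r$, and let $L$ be the component of $G[D_t]$ containing $r$, which Bob knows.

The players can find a bit at which $\alpha_j(U)$ and $\alpha_j(L)$ differ. If $\alpha_j(L)=\beta_i$, the bit $o$ serves. Otherwise (4.1) gives

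$$h_0(\alpha_j(L))\ne h_0(\beta_i)=h_0(\alpha_j(U)),$$

and they find such a bit by halving.

Following Karchmer and Wigderson [13], they then descend through the circuit for this bit, always moving to a predecessor whose values on $\chi_U$ and $\chi_L$ differ. By Lemma 3.1 this is a short protocol. It ends at a vertex $v\in U\triangle L$.

If $v\in L\setminus U$, binary search on a path from $r$ to $v$ in $G[L]$ finds $a\in A\cap D_t$. A defect in $A$ does not belong to its own set $S_t$, so $a\ne t$ and $a\in S$. By (2.4), $\{t,a\}$ is improving.

If $v\in U\setminus L$, binary search on a path in $G[U]$ finds $r'\in U\cap N(D_t)$. A defect in $D$ belongs to its own set $D_t$, so $r'\ne t$. If $r'\notin S$, then $\{t,r'\}$ is improving by (2.4). If $r'\in S$, then $\Xi_{t,r'}=1$.

By (P3) and (5.5), $\Phi_\tau\theta_{r,t}\preceq n^{O(1)}\Psi$. Since $\Phi_\tau=1$ implies $r\in D$, multiplying (5.1) by $\Phi_\tau$ completes the proof. □

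We can now prove the main theorem.

**Theorem 5.3:** *For every graph $G$ with $n$ vertices, $\operatorname{xc}(\mathrm P(G))\le2^{(\log n)^{O(1)}}$.*

(Proof) By Lemma 5.2, $\Phi\preceq n^{O(\log n)}\Psi$. Theorem 4.7, with a sufficiently small $\varepsilon=n^{-O(\log n)}$, gives

$$s+n^{-2}\Psi\succeq0.\tag{5.6}$$

Fix a two-element set $R$. The second relation in (4.8), applied to the columns $S\triangle R$, gives

$$\psi_R\cdot\big(s(D,S\triangle R)+\tfrac12\big)\succeq0.$$

The matrix $\psi_R\cdot(s(D,S)-s(D,S\triangle R)-1)$ is nonnegative and local. Adding the two, we get $\psi_Rs\succeq\frac12\psi_R$.

Multiplying (5.6) by $1-\psi_R$ gives $(1-\psi_R)s\succeq-n^{-2}\Psi$. Hence

$$s\succeq\tfrac12\psi_R-n^{-2}\Psi.$$

Averaging over the $n(n-1)/2$ sets $R$ yields

$$s\succeq\Big(\frac1{n(n-1)}-\frac1{n^2}\Big)\Psi\succeq0.$$

The theorem follows from Theorem 2.1 and the factorization theorem [18]. □

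## 6. Integral Flows in Bidirected Networks

We return to (1.1). An end of an arc is a *tail* or a *head* according as it has the sign $+$ or $-$ in the boundary of the arc. Capacities are nonnegative integers or $+\infty$.

**Lemma 6.1:** *Suppose $\mathcal N$ has $n$ vertices and the entries of the integer vectors $l,u$ have absolute value at most $b\ge1$. If $\mathrm P(\mathcal N,l,u)$ is nonempty, it is an affine image of a face of $\mathrm P(G)$ for a graph $G$ with $O(n^3b)$ vertices.*

(Proof) Merge arcs with equal boundaries, adding their capacities. At most $2n^2$ arcs remain.

Consider an integral flow of minimum total value with a given boundary $x$, and divide it into unit arcs. At each vertex, pair heads with tails as far as possible. This decomposes the flow into $\|x\|_1/2$ open walks and some closed walks of boundary zero. Minimality excludes the closed walks. It also excludes a walk traversing an arc twice in the same direction, since the part between the two traversals could be removed. So the flow is at most $\|x\|_1\le nb$ on every arc. We may therefore truncate the capacities at $nb$ and replace each arc by parallel unit arcs.

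Represent each unit arc by a path whose two end vertices, its *ports*, correspond to the ends of the arc. The path has one edge if the ends are of the same kind, and two edges otherwise. Let $\eta(v)$ be the number of head ports at $v$. Add a set $W_v$ of $u(v)+\eta(v)$ vertices, each adjacent to all ports at $v$. This number is nonnegative because the polytope is nonempty.

Take the face of $\mathrm P(G)$ on which all path vertices, and $\max\{0,l(v)+\eta(v)\}$ specified vertices of each $W_v$, have value one.

A matching covering a path has two possible states on it. In the first, the tail ports are matched into the sets $W_v$ and the head ports are not; give the arc flow one. In the second, the opposite holds; give it flow zero. The number of covered vertices of $W_v$ is then $\partial\varphi(v)+\eta(v)$. Conversely, every integral flow on the unit arcs with $l\le\partial\varphi\le u$ arises from a vertex of this face. The required map is $x\mapsto(x(W_v)-\eta(v))_{v\in V}$. □

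This gives an integral counterpart of the representation in [1].

**Theorem 6.2:** *Let $\mathcal N$ be a bidirected network with $n$ vertices and integer or infinite capacities. Let $l\le u$ be integer vectors whose entries have absolute value at most $b\ge2$. Then*

$$\operatorname{xc}(\mathrm P(\mathcal N,l,u))\le2^{(\log nb)^{O(1)}}.$$

*Moreover, $\mathrm P(\mathcal N,l,u)$ is an affine projection of a section, by an affine subspace, of the base polyhedron of flow boundaries of an ordinary directed network with $2^{(\log nb)^{O(1)}}$ vertices.*

(Proof) Passing to a face or an affine image does not increase extension complexity. So the bound follows from Lemma 6.1 and Theorem 5.3.

A polytope with an extension having $m$ inequalities is an affine image of an affine section of $\mathbf R_+^m$. Take a star with $m$ arcs of infinite capacity, each with its tail at a leaf. Its base polyhedron of flow boundaries is isomorphic to $\mathbf R_+^m$ through the coordinates of the leaves. This proves the second assertion. □

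When every arc has two tails, Theorem 6.2 applies to the degree-sequence polytopes of Cunningham and Green-Krótki [8]. Their extension complexity is therefore quasi-polynomial in $n$ whenever the degree bounds are.

## References

[1] K. Ando, S. Fujishige and T. Naitoh: Balanced bisubmodular systems and bidirected flows. *Journal of the Operations Research Society of Japan* **40**, No. 3 (1997).

[2] E. Balas and W. R. Pulleyblank: The perfectly matchable subgraph polytope of a bipartite graph. *Networks* **13** (1983) 495-516.

[3] E. Balas and W. R. Pulleyblank: The perfectly matchable subgraph polytope of an arbitrary graph. *Combinatorica* **9** (1989) 321-337.

[4] D. Beaver and J. Feigenbaum: Hiding instances in multioracle queries. In: *STACS 90* (Lecture Notes in Computer Science **415**, Springer, 1990), pp. 37-48.

[5] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics* **8** (1995) 17-32.

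[6] S. A. Cook: A taxonomy of problems with fast parallel algorithms. *Information and Control* **64** (1985) 2-22.

[7] W. J. Cook, W. H. Cunningham, W. R. Pulleyblank and A. Schrijver: *Combinatorial Optimization* (Wiley, New York, 1998).

[8] W. H. Cunningham and J. Green-Krótki: b-matching degree-sequence polyhedra. *Combinatorica* **11** (1991) 219-230.

[9] M. Cygan, H. N. Gabow and P. Sankowski: Algorithmic applications of Baur-Strassen's theorem: shortest cycles, diameter, and matchings. *Journal of the ACM* **62** (2015), Article 28.

[10] J. Edmonds: Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* **69B** (1965) 125-130.

[11] Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary: Extended formulations, nonnegative factorizations, and randomized communication protocols. *Mathematical Programming* **153** (2015) 75-94.

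[12] P. Hrubeš: On the nonnegative rank of distance matrices. *Information Processing Letters* **112** (2012) 457-461.

[13] M. Karchmer and A. Wigderson: Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* **3** (1990) 255-265.

[14] L. Lovász and M. D. Plummer: *Matching Theory* (North-Holland, Amsterdam, 1986).

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani: Matching is as easy as matrix inversion. *Combinatorica* **7** (1987) 105-113.

[16] T. Rothvoss: The matching polytope has exponential extension complexity. *Journal of the ACM* **64** (2017), Article 41.

[17] M. Szusterman: Markovian protocols and an upper bound on the extension complexity of the matching polytope. arXiv:2602.11382 (2026).

[18] M. Yannakakis: Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43** (1991) 441-466.
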